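\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{natbib}
\newtheorem{xthm}{Theorem}[section]
\newtheorem{lemma}[xthm]{Lemma}
\newtheorem{xcondition}{Condition}
\renewcommand{\thexcondition}{\Alph{xcondition}}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\PP}{\mathbf P}
\newcommand{\EE}{\mathbf E}

\title{\bf The threshold for rotating a spectral embedding into the non-negative orthant under Dirichlet memberships}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
One way to analyze non-negative factorization of a graph is to assume that its adjacency spectral embedding can be rotated into the non-negative orthant. We determine when this holds for Bernoulli and Poisson random dot product graphs of fixed rank $r$. We assume that the latent density is comparable to a Dirichlet density with parameters $\alpha_1\ge\dots\ge\alpha_r$, and that the degree scale $d$ is at least a fixed power of the number $n$ of vertices. With $S_k=\alpha_1+\dots+\alpha_k$, the threshold is
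\[
d=n^{2\tau},\qquad \tau=\frac1{S_{r-1}}\prod_{j=1}^{r-2}\Big(1+\frac{\alpha_j}{S_j}\Big),
\]
multiplied by $\log n$ exactly when $\alpha_{r-1}>\alpha_r$. Below it, with high probability, the rank-$r$ truncation of the adjacency matrix is not completely positive and has no non-negative factorization of inner dimension $r$. We also find the exact order of the number of vertices that the best rotation leaves outside the orthant. For $r\ge3$, the truncation is entrywise positive already at $d=n^{4/S_r+o(1)}$, so there is a whole range of degrees in which it is doubly non-negative but not completely positive.
\end{abstract}
\noindent{\it Keywords:} Completely Positive Matrices, Network Analysis, Non-negative Factorization, Random Graphs

\section{Introduction}
Interactions among $n$ actors are often summarized by giving each actor a few non-negative weights, one for each community. Adjacency spectral embedding is easier to compute and to analyze than such a summary, but its vectors have signs and are defined only up to rotation. \citet{Lee} link the two by assuming that some rotation makes the embedding non-negative (their Condition~3). Under this assumption and a condition on eigenvalues, they bound a fixed point error of the non-negative factor by $O(\sqrt{\log n})$ (their Theorem~4.3), and they propose this error as a measure of how close the factor is to the truth.

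In this paper we find how far that approach can go for latent positions of Dirichlet type. We follow two examples throughout. Both lie in the setting of that theorem: the latent positions $Y_i$ are independent probability vectors, and $i$ and $j$ are joined with probability $Y_iY_j^\top$.

\begin{example}\label{ex:bad}
Let the $Y_i$ be Dirichlet$(2,\frac32,1)$. With high probability, the rank-three truncation $\widehat P$ of the adjacency matrix is positive semidefinite and entrywise positive. Nevertheless, we show that it cannot be written as $WW^\top$ with $W\ge0$, however many columns $W$ has.\hfill$\Box$
\end{example}

\begin{example}\label{ex:good}
Let the $Y_i$ be Dirichlet$(4,\frac1{10},\frac1{10})$. The embedding error of a vertex is of order $n^{-1/2}$, and about $n^{19/20}$ latent positions lie within this distance of the boundary of the simplex. This is far more than in Example~\ref{ex:bad}. Yet with high probability one rotation makes every embedded vertex non-negative.\hfill$\Box$
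\end{example}

The assumption is motivated in \citet{Lee} by the statement that a non-negative matrix $YY^\top$ of rank $r$ has a non-negative symmetric factor with $r$ columns. This is true for $r\le2$, and deterministic counterexamples in higher rank are classical (c.f.~\citealp{GW,BS}). Our results show that the failure is typical for the matrices produced by spectral embedding, over an explicit range of degrees.

Moving a spectral factor towards the orthant is also the basis of the algorithms of \citet{HSS} and \citet{Lu}. For mixed memberships, \citet{MSC} prove consistency of a symmetric factorization method when pure vertices are present, and \citet{Cape} studies the varimax rotation of embeddings. The closest results on our question are the row-wise limit theorems and uniform error bounds of \citet{Athreya} and \citet{RD}. These give a non-negative rotation once the error is below the smallest latent coordinate. For Dirichlet parameters $\alpha_1\ge\dots\ge\alpha_r$, that requires degree $n^{2/\alpha_r}$, up to logarithms. We show that the true exponent is strictly smaller unless all parameters are equal, and that it does not involve $\alpha_r$. We know of no earlier lower bound for this problem.

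Sections~\ref{sec:back} and~\ref{sec:model} give the background and the model. Section~\ref{sec:main} states the results, and Section~\ref{sec:num} evaluates them in several cases. The proofs are in the appendices.

\section{Background Materials}\label{sec:back}
For a symmetric $n\times n$ matrix $A$, the adjacency spectral embedding in $\mathbb R^r$ is $\widehat Y=\widehat U\widehat S^{1/2}$, where $\widehat S$ holds the $r$ largest singular values and $\widehat U$ the corresponding left singular vectors. We put $\widehat P=\widehat Y\widehat Y^\top$ and
\[
N_n:=\min_{Q\text{ orthogonal}}\#\{i:\text{row $i$ of $\widehat YQ$ has a negative entry}\}.
\]
Condition~3 of \citet{Lee} asks that some $\widehat YQ$ be a non-negative least squares factor of $\widehat P$. Every $\widehat YQ$ has zero residual, so this is the event $N_n=0$.

Next, a symmetric matrix is \emph{doubly non-negative} if it is positive semidefinite and entrywise non-negative. It is \emph{completely positive} if it equals $WW^\top$ for some $W\ge0$ with any number of columns. It has a \emph{non-negative factorization of inner dimension $r$} if it equals $WW'^\top$ with $W,W'\ge0$ having $r$ columns. If $N_n=0$, then $\widehat P$ has all three properties.

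Lastly, if the mean matrix has the rank-$r$ spectral decomposition $P=U\Sigma U^\top$, the fixed point error of a symmetric factor $W$ is
\begin{equation}\label{eq:fpe}
\varepsilon_n(W;P)=\|W-PWW^\top U\Sigma^{-2}U^\top W\|_F .
\end{equation}
It is unchanged when $W$ is replaced by $WQ$ with $Q$ orthogonal.

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm and $x^\pm=\max(\pm x,0)$. ``With high probability'' means with probability tending to one.

\section{Graphs with mixed memberships}\label{sec:model}
Fix $r\ge2$ and $\alpha_1\ge\dots\ge\alpha_r>0$, and let $S_k=\alpha_1+\dots+\alpha_k$.

\begin{xcondition}\label{cA}
The rows $Y_1,\dots,Y_n$ of $Y$ are independent probability vectors in $\mathbb R^r$ with a fixed law $F$. The density of $F$ with respect to the Dirichlet$(\alpha)$ law is bounded above and away from zero.
\end{xcondition}

\begin{xcondition}\label{cB}
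Let $P=(d/n)YY^\top$, where $d=d_n\ge n^\gamma$ for a fixed $\gamma\in(0,1]$. Given $Y$, the symmetric matrix $A$ has independent entries on and above the diagonal, and one of the following holds:
\begin{itemize}
\item $A_{ij}$ is Poisson$(P_{ij})$ for all $i\le j$;
\item $d\le n$, $A_{ij}$ is Bernoulli$(P_{ij})$ for all $i<j$, and $A_{ii}=0$.
\end{itemize}
\end{xcondition}

Expected degrees are of order $d$. The Bernoulli case with $d=n$ is the setting of our two examples, and the Poisson case allows interaction counts with $d$ much larger than $n$. Positive constants $c,C$ depend only on $F$ and $\gamma$ and may change between occurrences.

Integrating the Dirichlet density and its marginals gives
\begin{align}
F\{y_j\le b_j\text{ for all }j\in J\}&\le C\prod_{j\in J}b_j^{\alpha_j}
&&(J\subsetneq\{1,\dots,r\},\ b_j>0),\label{eq:boxU}\\
F\{y_j\le b_j\text{ for all }j\ne m\}&\ge c\prod_{j\ne m}b_j^{\alpha_j}
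&&(0<b_j\le 1/(2r)).\label{eq:boxL}
\end{align}
For \eqref{eq:boxU}, first discard the constraints with $b_j>1/(2r)$. In both cases the unconstrained coordinates then sum to at least $1/2$, so they contribute a factor of order one.

\section{Main results}\label{sec:main}
\subsection{Overview}
For $1\le k\le r-1$, define
\[
t_k:=\frac1{S_k}\prod_{j<k}\Big(1+\frac{\alpha_j}{S_j}\Big),\qquad \tau:=t_{r-1}.
\]
Let $L_n=\log n$ if $\alpha_{r-1}>\alpha_r$, and $L_n=1$ if $\alpha_{r-1}=\alpha_r$. Put
\[
d_n^*:=n^{2\tau}L_n,\qquad \mu_n:=(d_n^*/d)^{1/(2\tau)} .
\]
The exponents satisfy
\begin{equation}\label{eq:t}
\alpha_kt_k+\sum_{j<k}\alpha_j(t_k-t_j)=1,\qquad
\frac1{\alpha_1}=t_1\le\dots\le t_{r-1}=\tau<\frac2{\alpha_1}.
\end{equation}
Indeed, $S_1t_1=1$ and $S_{k+1}t_{k+1}=(S_k+\alpha_k)t_k$, which gives the identity and the monotonicity. The last inequality is clear for $r=2$. For $r\ge3$, with $x_j=\alpha_j/S_j$, we have $\tau/t_1=2(1-x_{r-1})\prod_{j=2}^{r-2}(1-x_j^2)<2$.

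The identity in \eqref{eq:t} has a geometric meaning. As for random polytopes (c.f.~\citealp{BL}), one can cut away a region of probability about $1/n$ without meeting the sample. Thus the first facet of the orthant can be tilted inwards by $n^{-t_1}$. By orthogonality, every other facet then moves outwards at the point $y$ by $n^{-t_1}y_1$. The second facet is now obstructed only by points for which both $y_1$ and $y_2$ are small, so it can be tilted by $n^{-t_2}$, and so on. The last facet moves outwards everywhere, by at least $n^{-\tau}$. This margin has to absorb the embedding error.

\subsection{A Threshold for Exact Factorization}
Our main result shows that no factorization, symmetric with any number of columns or asymmetric with $r$ columns, has a lower threshold than this rotation.

\begin{xthm}\label{thm:main}
Under Conditions~\ref{cA} and~\ref{cB}, the following hold.
\begin{enumerate}
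\item[(a)] $\PP[N_n\ge x]\le C\mu_n/x+o(1)$, uniformly in $x>0$.
\item[(b)] Suppose that $d/d_n^*\to0$. With high probability, no principal submatrix of $\widehat P$ that omits fewer than $c\mu_n$ vertices is completely positive or has a non-negative factorization of inner dimension $r$. In particular, $N_n\ge c\mu_n$.
\item[(c)] $\PP[N_n=0]$ tends to one if and only if $d/d_n^*\to\infty$, and to zero if and only if $d/d_n^*\to0$. The same holds for the probability that $\widehat P$ is completely positive, and for the probability that it has a non-negative factorization of inner dimension $r$.
\end{enumerate}
\end{xthm}

For $d=n$, the rotation exists with high probability if and only if $\tau<1/2$. This means $\alpha_1>2$ when $r=2$, and $\alpha_1+\alpha_2>4$ when $r=3$. By \eqref{eq:t}, in every rank $\alpha_1>2$ is necessary and $\alpha_1\ge4$ is sufficient.

\subsection{A Doubly Non-negative Phase}
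For $r=2$, we have $N_n=0$ if and only if $\widehat P\ge0$. In higher rank these two properties separate.

\begin{xthm}\label{thm:dnn}
Assume Conditions~\ref{cA} and~\ref{cB}, with $r\ge3$. If $d=o(n^{4/S_r})$, then with high probability $\widehat P$ has a negative entry. If $d\ge n^{4/S_r+\theta}$ for a fixed $\theta>0$, then with high probability all its entries are positive.
\end{xthm}

For $r\ge3$ we have $2\tau\ge4/S_{r-1}>4/S_r$. Hence the interval $4/S_r<\beta<2\tau$ is never empty. For $d=n^\beta$ in this range, $\widehat P$ is with high probability doubly non-negative but not completely positive.

\begin{example}[Continued from Example~\ref{ex:bad}]
Here $4/S_3=8/9$ and $2\tau=8/7$, so $d=n$ lies in this range. The number of vertices that the best rotation leaves outside the orthant is of order $n^{1/8}(\log n)^{7/8}$ in probability.\hfill$\Box$
\end{example}

\subsection{What the Fixed Point Error Can Certify}
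Above the threshold, exact factors exist but are not unique. Let $\mathcal W$ be the set of non-negative $n\times r$ matrices $W$ with $WW^\top=\widehat P$. When $\mathcal W$ is non-empty, put
\[
D_n:=\max_{W\in\mathcal W}\ \min_{\Pi}\ \|\sqrt{n/d}\,W\Pi-Y\|_F,
\]
where $\Pi$ ranges over permutation matrices.

\begin{xthm}\label{thm:amb}
Assume Conditions~\ref{cA} and~\ref{cB}, and that $d/d_n^*\to\infty$. Then $D_n/n^{1/2-1/\alpha_1}$ is bounded away from zero and infinity in probability.
\end{xthm}

All members of $\mathcal W$ have the same fixed point error \eqref{eq:fpe}. For $d=n$ there are therefore two possibilities under Condition~\ref{cA}. If $\tau\ge1/2$, the rotation assumed by \citet{Lee} fails to exist with probability bounded away from zero. If $\tau<1/2$, then $\alpha_1>2$, and some exact factor is at polynomially large distance from $Y$. Their $O(\sqrt{\log n})$ bound thus cannot be strengthened to a bound of that order on the estimation error of every least squares factor.

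\begin{example}[Continued from Example~\ref{ex:good}]
Here $d_n^*=n^{40/41}$, so the rotation exists at $d=n$ with high probability. The worst exact factor has error of order $n^{1/4}$.\hfill$\Box$
\end{example}

\section{Numerical Values}\label{sec:num}
Table~\ref{tab} evaluates Theorems~\ref{thm:main} and~\ref{thm:dnn}. Its entries come from the formulas and not from simulation. The last row shows that, for $d=n$, the uniform law on the simplex lies in the doubly non-negative phase when $r=5$. The same holds for every $r\ge5$.

\begin{table}[h]
\centering
\caption{The two thresholds and the outcome at $d=n$.}\label{tab}
\begin{tabular}{lccl}
$\alpha$ & $n^{4/S_r}$ & $d_n^*$ & Outcome\\ \hline
$(1,1,1)$ & $n^{4/3}$ & $n^2$ & a negative entry\\
$(2,3/2,1)$ & $n^{8/9}$ & $n^{8/7}\log n$ & positive, not completely positive\\
$(2,2,2)$ & $n^{2/3}$ & $n$ & critical\\
$(4,1/10,1/10)$ & $n^{20/21}$ & $n^{40/41}$ & a rotation exists\\
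$(3,2,1,1)$ & $n^{4/7}$ & $n^{14/15}$ & a rotation exists\\
$(1,1,1,1,1)$ & $n^{4/5}$ & $n^2$ & positive, not completely positive\\ \hline
\end{tabular}
\end{table}

\section{Conclusion}
For fixed rank, latent laws of Dirichlet type and degree at least a power of $n$, we have found the threshold at which spectral embedding becomes an exact non-negative factorization (c.f.~Theorem~\ref{thm:main}). In rank three or more, entrywise positivity arrives strictly earlier (c.f.~Theorem~\ref{thm:dnn}). Above the threshold, exact factors have an ambiguity that the fixed point error does not detect (c.f.~Theorem~\ref{thm:amb}). We have not computed the limiting probability when $d$ is of order $d_n^*$, and the positivity threshold is located only up to a factor $n^{o(1)}$. Growing rank and polylogarithmic degree also remain open.

\appendix
\section{Rows of the Embedding}
Put $\rho=d/n$, $h=d^{-1/2}$, $Z=A-P$ and $\Delta=\EE[Y_1^\top Y_1]$, which is positive definite. With $Z_i$ the $i$th row of $Z$, let $\xi_i=hZ_iY\Delta^{-1}$.

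Expansions of the following kind are known (c.f.~\citealp{Athreya,RD}). We give a proof that covers both cases of Condition~\ref{cB}, using the leave-one-out method of \citet{AFWZ}.

\begin{lemma}\label{lem:ase}
We have $\PP[|\xi_i|\ge u\mid Y]\le Ce^{-cu}$ for all $u\ge0$. There is an orthogonal matrix $O$ such that, with high probability, $X:=\rho^{-1/2}\widehat YO$ satisfies
\[
\max_i|X_i-Y_i-h\xi_i|=o(h),\qquad \max_i|\xi_i|\le C\sqrt{\log n}.
\]
\end{lemma}

\begin{proof}
Given $Y$, each random entry satisfies $\EE e^{tZ_{ij}}\le e^{\rho t^2}$ for $|t|\le1$. In the Bernoulli case the diagonal is non-random, with $|Z_{ii}|\le1$. So if $w$ is conditionally independent of $Z_i$ and $x\ge1$, then with conditional probability at least $1-2e^{-x}$,
\begin{equation}\label{eq:bern}
|Z_iw|\le C(\sqrt{\rho x}\,|w|+x\|w\|_\infty).
\end{equation}
This gives both claims about $\xi_i$.

Write $f\prec g$ if, with high probability, $f\le(\log n)^Cg$ simultaneously for all vertex indices. The matrix Laplace transform bound of \citet{Tropp} gives $\PP[\|Z\|\ge x+1]\le2ne^{-tx+dt^2}$ for $0<t\le1$. Together with the scalar bounds, this yields
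\[
\|Z\|\prec\sqrt d,\qquad \|Y^\top ZY\|\prec n\sqrt\rho+n,\qquad \|Y^\top Y/n-\Delta\|\prec n^{-1/2}.
\]
By Weyl's inequality, $A$ has $r$ positive eigenvalues of order $d$, and the others have modulus $\prec\sqrt d$. Let $R$ project onto the leading $r$ eigenvectors, and put $V=RY$ and $\Gamma=V^\top V=Y^\top V$. The Davis--Kahan theorem gives $\|V-Y\|\prec h\sqrt n$, whence $\|\Gamma/n-\Delta\|\prec h+n^{-1/2}$.

Since $R=V\Gamma^{-1}V^\top$, we have $\widehat P=RAR=\rho VMV^\top$, where
\[
M=I+\rho^{-1}\Gamma^{-1}V^\top ZV\Gamma^{-1},\qquad
\|M-I\|\prec\frac{n\sqrt\rho+n}{\rho n^2}=h(n^{-1/2}+h).
\]
We may thus take $X=VM^{1/2}$. Comparing $AV=\rho VM\Gamma$ with $AV=\rho Y\Gamma+ZV$ gives
\begin{equation}\label{eq:VM}
VM=Y+ZV(\rho\Gamma)^{-1}.
\end{equation}

Let $A^{(i)}$ be obtained by setting row and column $i$ of $Z$ to zero, and define $V^{(i)}$ from it as above. Given $Y$, this matrix is independent of $Z_i$, and $\|V^{(i)}-Y\|\prec h\sqrt n$. Put $\nu=1+\max_j|V_j|$ and $\delta_i=\|V-V^{(i)}\|$. The rows of $V^{(i)}$ and of $V^{(i)}-Y$ have norm at most $\nu+\delta_i$, so \eqref{eq:bern} gives $|Z_i(V^{(i)}-Y)|\prec\nu+\delta_i$. Also $|Z_iY|\prec\sqrt d$. By Davis--Kahan again,
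\[
\delta_i\le\frac Cd\|(A-A^{(i)})V^{(i)}\|
\le\frac Cd\big(|Z_iV^{(i)}|+\|Z\|\,|V_i^{(i)}|\big)\prec h(\nu+\delta_i).
\]
As $h\le n^{-\gamma/2}$, we get $\delta_i\prec h\nu$, and then $|Z_i(V-Y)|\prec\nu$. Now \eqref{eq:VM} gives $\nu\le C+o(\nu)$, so $\nu\le C$. Substituting these bounds into \eqref{eq:VM} shows that $|X_i-Y_i-h\xi_i|\prec h(h+n^{-1/2})$.
\end{proof}

The next lemma counts the vertices that the noise pushes towards a facet.

\begin{lemma}\label{lem:count}
There are $c_0,C_0>0$ with the following property. For $l=1,\dots,s$, where $s\le r^2$, let $k_l$ be a coordinate, let $1\le u_l\le c_0\sqrt{\log n}$, and let $\mathcal B_l$ be a non-random set with $F(\mathcal B_l)\le n^{-\theta}$ for a fixed $\theta>0$. Put
\[
T_l=\#\{i:Y_i\in\mathcal B_l,\ X_{ik_l}\le Y_{ik_l}-u_lh\}.
\]
Then there are independent variables
\[
T_l'\sim\mathrm{Binomial}\big(\lfloor n/r^2\rfloor,\ F(\mathcal B_l)e^{-C_0u_l^2}\big),
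\]
on an extension of the probability space, such that with high probability $T_l\ge T_l'$ for all $l$.
\end{lemma}

\begin{proof}
Let $J=\{i:Y_i\in\bigcup_l\mathcal B_l\}$. With high probability $|J|\le n^{1-\theta/2}$. For $i\in J$, put $\xi_i'=h\sum_{j\notin J}Z_{ij}Y_j\Delta^{-1}$. These vectors use disjoint sets of edges, so they are independent given $Y$. By \eqref{eq:bern}, with high probability $\max_{i\in J}|\xi_i-\xi_i'|=o(1)$. By Lemma~\ref{lem:ase}, for $u\ge1$ the inequality $\xi'_{ik}\le-2u$ then implies $X_{ik}\le Y_{ik}-uh$.

If every coordinate of $Y_j$ is at least $1/(2r)$, then $Y_iY_j^\top$ lies in $[1/(2r),1-1/(2r)]$, so $A_{ij}$ has conditional variance at least $\rho/(2r)^2$. The linear form $(y\Delta^{-1})_k$ is non-zero almost everywhere on that region. By the law of large numbers, with high probability all the conditional variances of the $\xi'_{ik}$ exceed a constant $v_0>0$. Since $\EE[|Z_{ij}|^3\mid Y]\le C(\rho+\rho^{3/2})$, the Berry--Esseen theorem gives
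\[
\PP[\xi'_{ik}\le-2u\mid Y]\ge\Phi(-2u/\sqrt{v_0})-Cn^{-\gamma/2}\ge e^{-C_0u^2}
\]
for $1\le u\le c_0\sqrt{\log n}$, on choosing $C_0$ large and then $c_0$ small. Here $\Phi$ is the standard normal distribution function.

Finally, assign disjoint non-random groups of $\lfloor n/r^2\rfloor$ vertices to the indices $l$. In group $l$, thin the events $\xi'_{ik_l}\le-2u_l$ to conditional probability exactly $e^{-C_0u_l^2}$, and count those with $Y_i\in\mathcal B_l$. For the exceptional values of $Y$, use independent coins instead.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}
For $a\in(0,1)$, put $a_k=a^{t_k/\tau}$ for $k<r$. By \eqref{eq:t},
\begin{equation}\label{eq:a}
a_1\ge\dots\ge a_{r-1}=a,\qquad
a_k^{\alpha_k}\prod_{j<k}(a_k/a_j)^{\alpha_j}=a^{1/\tau},
\end{equation}
and $a_1^2=o(a)$ as $a\to0$. If $a$ is a constant multiple of $h\sqrt{L_n}$, then $na^{1/\tau}$ is a constant multiple of $\mu_n$.

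\subsection{The rotation}
Let $\Omega$ be the antisymmetric matrix with $\Omega_{jk}=a_j$ for $j<k$. Let $N(a)$ be the number of rows of $Xe^\Omega$ with a negative entry, so that $N_n\le N(a)$.

\begin{lemma}\label{lem:rot}
There is $C_1\ge1$ such that, if $C_1h\sqrt{L_n}\le a\to0$, then
\[
\PP[N(a)\ge x]\le Cna^{1/\tau}/x+o(1)
\]
uniformly in $x>0$. If also $na^{1/\tau}$ is bounded, then $\liminf\PP[N(a)=0]>0$.
\end{lemma}

\begin{proof}
We work on the event of Lemma~\ref{lem:ase} and write $y=Y_i$. Since $e^\Omega=I+\Omega+o(a)$, a negative $k$th entry of $X_ie^\Omega$ implies
\begin{align}
y_k+\sum_{j<k}a_jy_j&\le a_k(2+|\xi_i|)&&\text{if }k<r,\label{eq:v1}\\
y_r+\sum_{j<r}a_jy_j&\le a/2+h|\xi_i|&&\text{if }k=r.\label{eq:v2}
\end{align}
The left side of \eqref{eq:v2} is at least $a$. So \eqref{eq:v2} is impossible when $L_n=\log n$ and $C_1$ is large. When $\alpha_{r-1}=\alpha_r$, we instead weaken it to
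\begin{equation}\label{eq:v3}
y_r+\sum_{j<r-1}a_jy_j\le a(2+|\xi_i|).
\end{equation}
Let $\mathcal R(u)$ be the set of $y$ that satisfy at least one of \eqref{eq:v1}, or \eqref{eq:v3} if $\alpha_{r-1}=\alpha_r$, with $u$ in place of $2+|\xi_i|$. By \eqref{eq:boxU} and \eqref{eq:a}, $F(\mathcal R(u))\le Cu^{S_r}a^{1/\tau}$ for $u\ge1$.

Thus, with high probability, $N(a)\le N':=\#\{i:Y_i\in\mathcal R(2+|\xi_i|)\}$. Moreover,
\[
\EE N'\le\sum_i\sum_{u=3}^\infty\PP[Y_i\in\mathcal R(u),\ |\xi_i|\ge u-3]
\le Cna^{1/\tau}\sum_{u=3}^\infty u^{S_r}e^{-cu}.
\]
Markov's inequality gives the first claim.

Now let $na^{1/\tau}$ be bounded. For fixed $u_0$, the event that no $Y_i$ lies in $\mathcal R(u_0)$ has probability bounded below. Conditionally on it, the terms with $u\le u_0$ vanish, and the bounds for the other terms at most double. For large $u_0$ the conditional mean of $N'$ is at most $1/2$, which gives the second claim.
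\end{proof}

\subsection{The obstruction}
Let $B$ be the symmetric matrix with zero diagonal and $B_{jk}=1/a_{\min(j,k)}$ for $j\ne k$. Put $\eta=1/(5r)$ and $K=100r^2$. For $k\ne m$, call a row vector $x$ a \emph{$(k,m)$-witness} if
\[
x_m>0,\qquad x_k\le\frac{4x_m}{B_{km}},\qquad
|x_j|\le\eta\min\Big(1,\frac{B_{kj}}{B_{km}}\Big)x_m\quad(j\ne k,m).
\]
An $(r,r-1)$-witness is \emph{strong} if also $x_r\le-Kax_{r-1}$.

We add the inequalities supplied by the witnesses with the symmetric weights $B$, so that rotations cancel to first order. This is a quantitative form of the duality behind infinitesimal rigidity of factorizations in \citet{KK}.

\begin{lemma}\label{lem:obs}
There is $\zeta>0$, depending only on $\alpha$, with the following property. Let $a\le\zeta$. Let $G$ be a matrix with $r$ columns whose rows include a $(k,m)$-witness for every $k\ne m$, and a vector within distance $\zeta$ of each standard basis vector.
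\begin{enumerate}
\item[(i)] Every orthogonal $Q$ with $GQ\ge0$ is within $Ca_1$ of a permutation matrix.
\item[(ii)] If some row is a strong witness, then $GG^\top$ is not completely positive and has no non-negative factorization of inner dimension $r$.
\end{enumerate}
\end{lemma}

\begin{proof}
In this proof $o(1)$ refers to $\zeta\to0$. For small $\zeta$, the matrix $G$ has rank $r$.

\emph{Step 1: one column.} Suppose that $Gq\ge0$ and $q_k>0$, and put $\sigma_k^\pm=\sum_jB_{kj}q_j^\pm$. For a $(k,m)$-witness $x$, multiply $xq\ge0$ by $B_{km}/x_m$. This gives
\[
B_{km}q_m^-\le4q_k+\eta(\sigma_k^++\sigma_k^-).
\]
Summing over $m\ne k$ and rearranging, we obtain
\begin{equation}\label{eq:col}
\sigma_k^-\le5rq_k+\sigma_k^+/4.
\end{equation}
The same proof gives \eqref{eq:col} with $B$ replaced by the matrix $B^0$ whose diagonal is zero and whose other entries are $1/a_1$. Indeed, $|x_j|\le\eta x_m$ for $j\ne k,m$, and $x_k\le4a_1x_m$.

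If $k=r$, a strong witness gives $Kq_r\le\sigma_r^++\eta(\sigma_r^++\sigma_r^-)$. By \eqref{eq:col}, the right side is at most $2\sigma_r^++q_r$. Hence
\begin{equation}\label{eq:strong}
\sigma_r^+\ge(K-1)q_r/2.
\end{equation}

\emph{Step 2: complete positivity.} Suppose that there is a strong witness and that $GG^\top=WW^\top$ with $W\ge0$. Then $W=GQ$, where $Q$ has $r$ rows and $QQ^\top=I$. Since $B\ge0$, \eqref{eq:col} and \eqref{eq:strong} show that each column $q$ of $Q$ satisfies
\[
q^\top Bq\ge\sum_kq_k^+(\sigma_k^+-2\sigma_k^-)\ge\frac{K-1}4(q_r^+)^2-10r|q|^2.
\]
Sum over the columns. We have $\sum q^\top Bq=\operatorname{tr}B=0$ and $\sum|q|^2=r$. The row near the $r$th basis vector gives $q_r^-\le\zeta|q|$, so $\sum(q_r^+)^2\ge1-r\zeta^2\ge1/2$. Therefore $K-1\le80r^2$, a contradiction.

\emph{Step 3: inner dimension $r$.} Suppose that $GG^\top=WW'^\top$, where $W,W'\ge0$ have $r$ columns. Then $W=GQ$ and $W'=GQ'$, with $QQ'^\top=I$.

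Let $T=I+o(1)$ consist of the $r$ rows of $G$ near the basis vectors. The matrices $TQ$ and $TQ'$ are non-negative, and $(TQ)(TQ')^\top=I+o(1)$. Rescale the factorization so that their corresponding columns have equal norms. Both matrices are then bounded, because each non-negative rank-one term is entrywise at most the sum. A non-negative matrix with a non-negative inverse is a scaled permutation matrix. So in any subsequential limit as $\zeta\to0$, they equal the same permutation matrix.

After permuting the columns and rescaling them by factors $1+o(1)$, we may therefore assume that $Q_{kk}=1$ and $\delta:=\max_{j\ne k}|Q_{jk}|=o(1)$. Then $Q'=I-(Q-I)^\top+O(\delta^2)$.

Apply \eqref{eq:col}, at index $k$, to the $k$th columns of $Q$ and $Q'$. Let $\sigma^\pm$ be the totals over these $2r$ columns, so that $\sigma^-\le11r^2+\sigma^+/4$. As $B$ is symmetric with zero diagonal,
\[
\sigma^+-\sigma^-=\sum_{j,k}B_{jk}(Q_{jk}+Q'_{jk})=O\big(\delta^2\max_{j,k}B_{jk}\big).
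\]
It follows that
\begin{equation}\label{eq:total}
\sigma^+\le15r^2+O\big(\delta^2\max_{j,k}B_{jk}\big).
\end{equation}
These bounds also hold with $B^0$ in place of $B$. With those weights they give
\[
\delta/a_1\le\sigma^++\sigma^-\le C+C\delta^2/a_1,
\]
and hence $\delta\le Ca_1$. Applied to an orthogonal matrix and $W=W'$, this proves (i).

With the weights $B$, we now have $\delta^2\max B_{jk}\le Ca_1^2/a=o(1)$. So \eqref{eq:total} gives $\sigma^+\le15r^2+o(1)$. If there is a strong witness, \eqref{eq:strong} applied to the last column of $Q$ gives $\sigma^+\ge49r^2$. This contradiction completes (ii).
\end{proof}

\begin{lemma}\label{lem:wit}
Let $h\le a\le n^{-\theta}$ for a fixed $\theta>0$. With high probability, the numbers of $(k,m)$-witnesses among the rows of $X$ are bounded below by independent binomial variables with means at least $cna^{1/\tau}$.

There is $c_1>0$ such that, for $a=c_1h\sqrt{L_n}$, this remains true when the $(r,r-1)$-witnesses are required to be strong.
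\end{lemma}

\begin{proof}
For $k\ne m$, put $l=\min(k,m)$, so that $B_{km}=1/a_l$. For $j\ne k,m$, the number $b_j=\min(1,B_{kj}/B_{km})$ equals $a_l/a_j$ if $j<l$, and $1$ otherwise. Let
\[
\mathcal B_{km}=\{y:\ y_k\le a_l,\ \ y_j\le\eta b_j/4\text{ for }j\ne k,m\}.
\]
By \eqref{eq:boxL} and \eqref{eq:a},
\begin{equation}\label{eq:mass}
F(\mathcal B_{km})\ge c\,a^{1/\tau}a_l^{\alpha_k-\alpha_l}\ge c\,a^{1/\tau}.
\end{equation}
By \eqref{eq:boxU}, $F(\mathcal B_{km})$ is at most a fixed negative power of $n$.

Lemma~\ref{lem:ase} gives $\max_i|X_i-Y_i|\le Ch\sqrt{\log n}=o(a/a_1)$, while every $b_j\ge a/a_1$. Thus $Y_i\in\mathcal B_{km}$ implies $1/2\le X_{im}\le2$ and $|X_{ij}|\le\eta b_j/2$ for $j\ne k,m$. If also $X_{ik}\le Y_{ik}$, then $X_i$ is a $(k,m)$-witness. Lemma~\ref{lem:count}, with every $u_l=1$, proves the first claim.

If $Y_i\in\mathcal B_{r,r-1}$ and $X_{ir}\le Y_{ir}-3Ka$, then $X_{ir}\le-2Ka$, so the witness is strong. For this set we therefore use $u=3Ka/h$. If $\alpha_{r-1}=\alpha_r$, take $c_1=1$, so that $u$ is a constant. Otherwise $u=3Kc_1\sqrt{\log n}$. Since $a\le n^{-\gamma/3}$ for large $n$, a small $c_1$ ensures that $u\le c_0\sqrt{\log n}$ and
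\[
e^{-C_0u^2}=n^{-9C_0K^2c_1^2}\ge a^{\alpha_{r-1}-\alpha_r}.
\]
The first bound in \eqref{eq:mass} then gives $F(\mathcal B_{r,r-1})e^{-C_0u^2}\ge ca^{1/\tau}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Part (a) is Lemma~\ref{lem:rot} with $a=C_1h\sqrt{L_n}$.

For (b), take $a=c_1h\sqrt{L_n}$. Since $\mu_n\to\infty$, Lemma~\ref{lem:wit} gives, with high probability, at least $c\mu_n$ witnesses of each type and at least $c\mu_n$ strong ones. A positive fraction of the rows of $X$ lie within $\zeta$ of each basis vector, and $\mu_n=o(n)$. So after deleting any set of fewer than $c\mu_n$ rows, the remaining matrix $G$ satisfies the hypotheses of Lemma~\ref{lem:obs}(ii). The corresponding principal submatrix of $\widehat P$ is $\rho GG^\top$.

For (c), recall that $N_n=0$ implies both factorization properties. The two ``if'' statements follow from (a) with $x=1$ and from (b). Along a subsequence on which $\mu_n$ is bounded, Lemma~\ref{lem:rot} keeps $\PP[N_n=0]$ away from zero. Along a subsequence on which $\mu_n$ is bounded away from zero, the independent binomial variables of Lemma~\ref{lem:wit} are all positive with probability bounded below. Lemma~\ref{lem:obs}(ii) then keeps all three probabilities away from one.
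\end{proof}

\section{Proof of Theorem~\ref{thm:dnn}}
\begin{proof}
Suppose first that $d=o(n^{4/S_r})$. Put
\[
s=\frac12+\frac{\alpha_{r-1}-\alpha_r}{2S_{r-2}}\in[1/2,1),
\]
and consider the sets
\begin{align*}
\mathcal B_1&=\{y:\ y_r\le h,\ y_j\le h^{s}\text{ for }j\le r-2\},\\
\mathcal B_2&=\{y:\ y_{r-1}\le h,\ y_j\le h^{1-s}\text{ for }j\le r-2\}.
\end{align*}
By \eqref{eq:boxU} and \eqref{eq:boxL}, both have probability of order $h^{S_r/2}$, and $nh^{S_r/2}\to\infty$. Apply Lemma~\ref{lem:count} with $u_1=u_2=5r+1$. With high probability, there are vertices $i,i'$ with $Y_i\in\mathcal B_1$, $Y_{i'}\in\mathcal B_2$, $X_{ir}\le-5rh$ and $X_{i',r-1}\le-5rh$.

By Lemma~\ref{lem:ase}, $X_{i,r-1}$ and $X_{i'r}$ are at least $1/2$. Also $|X_{ij}|\le2h^s$ and $|X_{i'j}|\le2h^{1-s}$ for $j\le r-2$. Hence
\[
\widehat P_{ii'}/\rho=X_iX_{i'}^\top\le4(r-2)h-5rh<0.
\]

Suppose next that $d\ge n^{4/S_r+\theta}$. For every $v<1$, the moment $\EE\prod_kY_{1k}^{-v\alpha_k}$ is finite. By Markov's inequality and a union bound, for each fixed $\theta'>0$ we have, with high probability, $\prod_kY_{ik}^{\alpha_k}\ge n^{-1-\theta'}$ for all $i$. Then for all $i,j$,
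\[
(Y_iY_j^\top)^{S_r}\ge\prod_k(Y_{ik}Y_{jk})^{\alpha_k}\ge n^{-2-2\theta'}.
\]
On the other hand, Lemma~\ref{lem:ase} gives
\[
|X_iX_j^\top-Y_iY_j^\top|\le Cn^{-2/S_r-\theta/2}\sqrt{\log n}.
\]
Taking $\theta'<\theta S_r/4$ shows that every $X_iX_j^\top$ is positive.
\end{proof}

\section{Proof of Theorem~\ref{thm:amb}}
\begin{proof}
With high probability $X$ has rank $r$, and then $\mathcal W$ consists of the non-negative matrices $\sqrt\rho\,XQ$ with $Q$ orthogonal. The hypothesis says that $h\sqrt{L_n}=o(n^{-\tau})$. Since $\tau\ge t_1=1/\alpha_1$, Lemma~\ref{lem:ase} gives
\[
\|X-Y\|_F=O_{\PP}(h\sqrt n)=o_{\PP}(n^{1/2-t_1}).
\]
All singular values of $Y$ are of order $\sqrt n$. It therefore suffices to show that the largest distance from an orthogonal $Q$ with $XQ\ge0$ to the permutation matrices is of order $n^{-t_1}$ in probability.

Fix $b>0$ and take $a=(b/n)^\tau$, so that $na^{1/\tau}=b$ and $a_1=(b/n)^{t_1}$. By Lemma~\ref{lem:rot}, $Xe^\Omega\ge0$ with probability at least $1-Cb-o(1)$. The matrix $e^\Omega$ is at distance at least $ca_1$ from every permutation matrix. Letting $b\to0$ gives the lower bound.

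By Lemma~\ref{lem:wit}, witnesses of all types exist with probability at least $1-r^2e^{-cb}-o(1)$. Rows near every basis vector exist with high probability. Lemma~\ref{lem:obs}(i) then bounds the distance by $Ca_1$ for every such $Q$. Letting $b\to\infty$ gives the upper bound.
\end{proof}

\end{document}
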